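# Counterfactual Inference in Markov Decision Processes without Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight counterfactual bounds for Markov Decision Processes (MDPs) are known when the exogenous noise is independent across time steps. Experiments cannot confirm this independence, and without it a policy certified by those bounds can fail with certainty. We allow arbitrary dependence, and ask only that the causal model reproduce the MDP in every experiment that records and resets states.

Let $p_t$ be the probability of the transition observed at time $t$. Every such model induces a *spread* distribution on counterfactual paths, meaning one that obeys explicit product inequalities with a factor $1/p_t$ per step. Our main theorem is a converse. If every $p_t\le 1/7$, then each path distribution obeying these inequalities with factors $(1-O(\sqrt{p_t}))/p_t$ is induced exactly by some compatible model. The loss does not depend on the horizon or on the numbers of states and actions.

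For arbitrary $p_t$, a randomised value iteration brackets the tight bounds of a deterministic Markov policy, up to a factor logarithmic in the horizon in $1/p_t$ and any fixed additive error. Choosing the most robust deterministic policy becomes NP-hard.

## 1 Introduction

Given a path of an MDP, counterfactual inference asks how the same episode would have unfolded under another policy [14, 20]. The answer depends on the system's causal model, which the transition probabilities do not determine. Lally, Kazemi and Paoletti [8] address this by bounding each counterfactual transition probability in closed form. Their bounds define an interval counterfactual MDP (ICFMDP), which can be solved by robust value iteration.

The step from single transitions to whole paths rests on the causal graph in [8], where each time step has its own independent noise. It follows that a patient's response to one treatment today is independent of the *joint* collection of their responses to all treatments tomorrow. Only one of tomorrow's responses can be observed, so this *cross-world* independence cannot be tested. It also matters. In Section 3.2, the ICFMDP fixes a policy's counterfactual failure probability at 1%, while an experimentally indistinguishable model makes it 100%.

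We therefore ask what an MDP and an observed path imply about counterfactuals when this independence is removed. The problem no longer separates over time, and its direct formulation has $|\mathcal S|^{|\mathcal S||\mathcal A|T}$ variables for horizon $T$.

**Contributions.** We characterise the counterfactual path distributions of a deterministic policy, up to a relative error $O(\sqrt{p_t})$ in one parameter per step (Theorem 4.1). Our inequalities are always necessary. With this small loss, they are also sufficient when all $p_t\le1/7$, as happens whenever no single successor is likely.

We deduce an explicit linear program, a closed-form reachability bound, and the exact limit of the tight bounds for large systems of identical independent agents (Corollaries 4.2–4.4). For arbitrary $p_t$, we give a Monte Carlo algorithm with a two-sided guarantee (Theorem 5.1). Finally, we prove that optimising over deterministic policies is NP-hard already for $T=3$ (Theorem 5.2). All proofs are in Appendix A.

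## 2 Background

**Markov Decision Processes.** We consider finite state and action spaces $\mathcal S,\mathcal A$ and times $\mathcal T=\{0,\dots,T-1\}$. For a state-action pair $x$, the next state has law $P(\cdot\mid x)$. A *transition* is a triple $e=(t,x,y)$ with $P(e):=P(y\mid x)>0$.

Policies are deterministic and may depend on the history. A policy is *Markov* if it depends only on the time and the current state. The observed path is $\tau=(s_0,a_0,\dots,s_T)$, and we write
$$x_t=(s_t,a_t),\qquad p_t=P(s_{t+1}\mid x_t),\qquad \delta_t=\frac{1-p_t}{p_t}.$$

For $Z\subseteq\mathcal T$ and a sequence of numbers $\kappa$, we write $\kappa_Z=\prod_{t\in Z}\kappa_t$. For a tuple $e_Z$ with one transition at each time in $Z$, we write $P(e_Z)=\prod_{t\in Z}P(e_t)$.

**Counterfactual Inference in MDPs.** A structural causal model (SCM) sets $S_{t+1}=f(S_t,A_t,U_t)$. In its canonical form [21], the noise $U_t$ is a random map $F_t:\mathcal S\times\mathcal A\to\mathcal S$. As in [8], the observed actions are unconfounded, so observing $\tau$ amounts to conditioning on
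$$O=\{F_t(x_t)=s_{t+1}\text{ for all }t\}.$$
The counterfactual path of a policy $\pi$ is obtained by running $\pi$ from $s_0$ through the same maps.

**Partial Counterfactual Inference.** With independent $F_t$, the counterfactual process is again an MDP. Without further assumptions, its feasible transition probabilities at pairs $x\ne x_t$ are exactly those with
$$\widetilde P_t(y\mid x)\le P(y\mid x)/p_t. \tag{1}$$
This is shown in [8], and agrees with the bounds of Li and Pearl [11]. Zhou and Sun [22] use local constraints of the same form for causal attribution, and Haugh and Singal [7] bound counterfactuals in latent-state models. Later work treats estimated transition probabilities [9], and gives conservative bounds under a sensitivity model for a global confounder [10].

The model without cross-world independence is Robins's single-world, or FFRCISTG, model [16, 17]. Bounds under it are known for mediation effects [13, 18], and Finkelstein and Shpitser [5] derive bounds from logical relations among counterfactuals. We know of no earlier description, beyond the defining linear program, of the counterfactual path distributions it allows.

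**Spread Measures.** A random set is *spread* if its probability of containing any fixed set is bounded by a product of weights. The notion comes from work on thresholds and sunflowers [1, 6, 19]. Our algorithm uses Park and Pham's proof of the Kahn–Kalai conjecture [15]. C. Li [12] recently proved a dimension-free theorem that covers a spread set by two dependent product-distributed sets. Our problem has a different requirement: all mixtures of factual and counterfactual steps must have product laws simultaneously.

## 3 Partial Counterfactual Inference with Dependent Noise

### 3.1 Optimisation Problem

**Definition 3.1 (Compatible SCM).** A joint law of $(F_t)_{t\in\mathcal T}$ is *compatible* with the MDP if, for all state-action pairs $x'_t$ and states $y_t$,
$$\Pr\big(F_t(x'_t)=y_t\text{ for all }t\big)=\prod_t P(y_t\mid x'_t). \tag{2}$$

This is the single-world model for the MDP's causal graph. It says that an experimenter who records each state, resets it if desired, and then chooses an action will see exactly the MDP. Adaptive experiments are covered, since the probability of each of their outcomes has the form (2).

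Let $\mathcal Q$ be the set of laws of the counterfactual path of $\pi$ given $O$, over all compatible SCMs. For a return $G$, rescaled to $[0,1]$, the tight upper bound is
$$V^+=\max_{Q\in\mathcal Q}\mathbb E_Q[G].$$
Lower bounds follow by replacing $G$ with $1-G$.

This is a linear program over the joint law of all the maps. Its constraints are those of a local hidden-variable model in a Bell experiment [4], with one party per time step.

### 3.2 The Role of Additional Assumptions

The ICFMDP of [8] can be narrowed by assuming counterfactual stability and counterfactual monotonicity. These assumptions cannot replace independence, as the following example based on additive secret sharing shows.

**Example 3.2.** Let $k,T\ge2$ and $0<p<1$ satisfy $p^T\le1/k$. The states are $\mathbb Z_k\cup\{o\}$. From every state:

- action $a$ leads to $o$ with probability $p$, and otherwise to a uniform element of $\mathbb Z_k$;
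- action $b$ leads to a uniform element of $\mathbb Z_k$.

The observed path plays $a$ and stays in $o$. The policy $\pi$ always plays $b$, and it fails if its last state is $0$.

By (1), the ICFMDP bounds the failure probability by $1/(kp)$. Monotonicity forbids raising the probability of an outcome that was possible but not observed, so it fixes the failure probability at $1/k$.

Now let $Y_t$ be independent outcomes of $a$, and put $F_t(s,a)=Y_t$. Since $\Pr(O)\le1/k$, we can choose a uniform $J\in\mathbb Z_k$ that equals $0$ on $O$. Given $(Y,J)$, draw $\xi\in\mathbb Z_k^T$ uniformly subject to $\sum_t\xi_t=J$. Put $F_t(s,b)=s+\xi_t$, reading $o$ as $0$.

The vector $\xi$ is uniform, and any $T-1$ of its entries are jointly independent of $Y$. Hence (2) holds. Given $O$, each $F_t(s,b)$ is uniform and each $F_t(s,a)$ equals $o$, so the stability and monotonicity constraints of [8] hold too. Yet the last counterfactual state is $J=0$, and $\pi$ fails with certainty. The numbers in the introduction come from $p=0.9$, $k=100$ and $T=44$.

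In the rest of the paper we assume only compatibility.

## 4 Deriving Analytical Bounds

### 4.1 Characterising Counterfactual Paths

Call a transition $(t,x,y)$ *free* if $x\ne x_t$. Let $\Sigma$ be the set of paths from $s_0$ that follow $\pi$ and use only free or observed transitions. For a law $Q$ on $\Sigma$, let $Q(e_Z)$ be the probability that the path contains all of $e_Z$.

Let $\mathrm{Sp}(\kappa)$ be the polytope of laws $Q$ on $\Sigma$ such that
$$Q(e_Z)\le\prod_{t\in Z}\kappa_tP(e_t)\qquad\text{for every }Z\subseteq\mathcal T\text{ and every tuple }e_Z\text{ of free transitions.} \tag{3}$$

**Theorem 4.1.** *For every finite MDP, observed path and deterministic policy,*
$$\mathcal Q\subseteq\mathrm{Sp}(1/p)=\mathrm{Sp}(\delta+1).$$
*If $p_t\le1/7$ for all $t$, then also*
$$\mathrm{Sp}\big(\delta-2\sqrt\delta\big)\subseteq\mathcal Q,$$
*where the operations on $\delta$ are applied at each time step.*

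The ratio of the two parameters at time $t$ is $1-p_t-2\sqrt{p_t(1-p_t)}$. The second inclusion has no other error: the SCM we construct satisfies (2) exactly and produces the prescribed path law exactly.

**Proof Sketch.** The first inclusion follows from one experiment, which queries $e_Z$ at times in $Z$ and the observed pairs elsewhere.

For the second, we plant a path drawn from $Q$ into the maps whenever $O$ occurs. This violates (2), and the error splits into one term for each nonempty set $C$ of times. We cancel the term for $C$ on the event that the observed transitions fail at exactly the times in $C$. That event is $\delta_C$ times as likely as $O$.

The difficulty is to keep probabilities nonnegative, since the error's density can grow with the number of states. However, experiments see only one value of each map, so any density with the same observable moments will do. By duality, a suitably bounded one exists if a certain $L^1$ inequality holds. We prove this inequality by combining a second moment estimate with a maximal inequality that tensorises over time.

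### 4.2 Consequences

**Corollary 4.2.** *If all $p_t\le1/7$, then every law in $\mathrm{Sp}(1/p)$ is within total variation distance $3\sum_t\sqrt{p_t}$ of $\mathcal Q$. In particular,*
$$0\le\max_{Q\in\mathrm{Sp}(1/p)}\mathbb E_Q[G]-V^+\le3\sum_t\sqrt{p_t}.$$

This linear program has at most $|\mathcal S|^T$ variables and $(2|\mathcal S|)^T$ nontrivial constraints of the form (3). It has polynomial size for a fixed horizon. For long horizons, (3) also gives a closed-form certificate.

**Corollary 4.3.** *Let $\pi$ be Markov and let the $p_t$ be arbitrary. Put*
$$c_t(s,y)=\begin{cases}\mathbf 1\{y=s_{t+1}\}&\text{if }(s,\pi_t(s))=x_t,\\ \min\{1,\;P(y\mid s,\pi_t(s))/p_t\}&\text{otherwise.}\end{cases}$$
*Define $m_0(s)=\mathbf 1\{s=s_0\}$ and $m_{t+1}(y)=\min\{1,\sum_s m_t(s)c_t(s,y)\}$. In every compatible SCM, the counterfactual path is in state $y$ at time $t$ with probability at most $m_t(y)$.*

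For large systems the characterisation yields an exact formula. Fix a single-agent MDP, start state, horizon, Markov policy and return $g\in[0,1]$. Form the MDP of $n$ independent agents, treating the joint state as one variable. Each agent follows the policy, and the return is the average of the agents' returns.

**Corollary 4.4.** *Suppose that the observed joint paths satisfy $-\frac1n\log p_t\to h_t\in(0,\infty)$, and that the joint policy never chooses the observed joint action in the observed joint state. Then, as $n\to\infty$,*
$$V^+\longrightarrow\max\Big\{\mathbb E_\nu[g]\;:\;\sum_{e_Z}\nu(e_Z)\log\frac{\nu(e_Z)}{P(e_Z)}\le\sum_{t\in Z}h_t\ \text{ for all }Z\subseteq\mathcal T\Big\},$$
*where $\nu$ ranges over laws on single-agent paths of the policy.*

**Relation to Existing Work.** For $T=1$, the outer polytope is exactly the set (1). For larger $T$, the ICFMDP bounds each transition *conditionally on the past*, whereas (3) bounds only joint probabilities. Under (3), a factor $1/p_t$ left unused at one step can be used later, provided the path stays uncertain in between. Example 3.2 uses all of these factors at the last step.

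## 5 Robust Counterfactual Policies

### 5.1 Evaluating a Policy

Let $K=(K_t)$ be positive integers. For each $t$ and each pair $x\ne x_t$, draw $K_t$ successors from $P(\cdot\mid x)$, all independently. Let $\Lambda(K)$ be the expected largest return among paths in $\Sigma$ whose free transitions were all drawn.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $L=5\lceil\log_2(T+1)\rceil+10/\varepsilon$. For every finite MDP, observed path, deterministic policy and return in $[0,1]$,*
$$\Lambda\big(\lfloor1/p\rfloor\big)\;\le\;V^+\;\le\;\Lambda\big(\lceil L/p\rceil\big)+\varepsilon .$$

For a Markov policy and an additive reward $R$, we have $\Lambda(K)=\mathbb E[V_0(s_0)]$. Here $V_T$ is the terminal reward and
$$V_t(s)=R(s,\pi_t(s))+\max\{V_{t+1}(y):y\text{ drawn at }(t,s,\pi_t(s))\},$$
with $s_{t+1}$ as the only successor of $x_t$.

Given $V_{t+1}$, each maximum can be sampled directly, since its distribution function is the $K_t$-th power of that of one draw. One run therefore takes $O(T|\mathcal S|^2)$ arithmetic operations and exponentiations. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2/\beta))$ runs estimate $\Lambda(K)$ to within $\varepsilon$ with probability at least $1-\beta$.

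The logarithm in $L$ is necessary for this algorithm. Suppose $p_t=p\le1/2$, and the policy follows a line of free transitions, surviving each with probability $p$. Let $G$ indicate survival. Then $V^+=1$ by (1), while $\Lambda(K)=(1-(1-p)^K)^T$ for constant $K$.

### 5.2 Optimising over Policies

With independent noise, value iteration finds the most robust policy [8]. Without it, the risks in different states can add up, so a policy gains by keeping its reachable set small.

**Theorem 5.2.** *For $T=3$, it is NP-hard to approximate within any constant factor the minimum, over deterministic policies, of the largest counterfactual failure probability over compatible SCMs.*

## 6 Conclusion

Without independent noise, the counterfactual paths of an MDP obey the product inequalities (3). When every observed transition is unlikely, these inequalities are almost the only constraints, whatever the horizon and the size of the MDP. This connects partial counterfactual inference to the theory of thresholds, and gives computable bounds that need no cross-world independence.

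**Future Work.** We do not characterise $\mathcal Q$ when some $p_t$ exceeds $1/7$, although the outer inclusion, Corollary 4.3 and Theorem 5.1 still apply. The factor $L$ can make the upper bound of Theorem 5.1 uninformative unless the relevant transitions are rare, and we do not know whether another polynomial-time algorithm avoids it. Adding stability and monotonicity to the characterisation, and evaluating the bounds empirically, also remain open.

## References

1. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.
2. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Section 11.1. Wiley, 2006.
3. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
4. A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48, 1982.
5. N. Finkelstein, I. Shpitser. Deriving bounds and inequality constraints using logical relations among counterfactuals. arXiv:2007.00628.
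6. K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.
7. M. Haugh, R. Singal. Counterfactual analysis in dynamic latent-state models. ICML 2023.
8. J. Lally, M. Kazemi, N. Paoletti. Robust counterfactual inference in Markov decision processes. AAMAS 2026; arXiv:2502.13731.
9. J. Lally, M. Kazemi, N. Paoletti. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210.
10. J. Lally, M. Kazemi, N. Paoletti, D. Watson, S. Beckers. Robust counterfactual policy optimisation via nondeterministic causal models. arXiv:2608.02893.
11. A. Li, J. Pearl. Probabilities of causation with nonbinary treatment and effect. AAAI 2024.
12. C. Li. On $p$-spread measures. arXiv:2609.08967.
13. C. Miles, P. Kanki, S. Meloni, E. Tchetgen Tchetgen. On partial identification of the pure direct effect. arXiv:1509.01652.
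14. M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML 2019.
15. J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.
16. T. Richardson, J. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.
17. J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1986.
18. J. Robins, T. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 2010.
19. M. Talagrand. Are many small sets explicitly small? STOC 2010.
20. S. Tsirtsis, A. De, M. Gomez-Rodriguez. Counterfactual explanations in sequential decision making under uncertainty. NeurIPS 2021.
21. J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML 2022.
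22. L. Zhou, X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

## A Proofs

**Notation.** The *free part* of $F_t$ is its restriction to pairs $x\ne x_t$. We assume such a pair exists, since otherwise $\Sigma$ has one element and there is nothing to prove.

Let $\mu_t$ be the law of the free part under which the values $F_t(x)$ are independent with laws $P(\cdot\mid x)$. Write $\mu_Z=\bigotimes_{t\in Z}\mu_t$. For a free transition $e=(t,x,y)$, let $\mu_t^e$ be $\mu_t$ conditioned on $F_t(x)=y$.

Let $\mathcal V_Z$ be the linear span of the functions $\prod_{t\in Z}\varphi_t(F_t(x'_t))$, where $x'_t\ne x_t$ and $\varphi_t:\mathcal S\to\mathbb R$. It contains the constants. For signed measures on the free parts at times $Z$, write $\alpha\equiv\beta$ if they give every function in $\mathcal V_Z$ the same integral. This relation is preserved by taking marginals and products.

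Given a law $Q$ on $\Sigma$ and a nonempty $C\subseteq\mathcal T$, define the signed measure
$$\Delta_C=\sum_{e_C\text{ free}}Q(e_C)\bigotimes_{t\in C}\big(\mu_t^{e_t}-\mu_t\big).$$
Integrating out any one time $t\in C$ turns $\Delta_C$ into zero.

### A.1 Proof of Theorem 4.1

**Outer inclusion.** Suppose that $O$ occurs and the counterfactual path contains $e_Z$. Then the maps produce $e_t$ at each $t\in Z$, and the observed transition at each $t\notin Z$. By (2), the latter event has probability $P(e_Z)\,p_{\mathcal T\setminus Z}$. Dividing by $\Pr(O)=p_{\mathcal T}$ gives $Q(e_Z)\le P(e_Z)/p_Z$.

**Inner inclusion.** Let $Q\in\mathrm{Sp}(\kappa)$, where $\kappa_t=\delta_t-2\sqrt{\delta_t}$.

*Step 1: the law on $O$.* Draw a path from $Q$. Fix the values of the maps along its free transitions, and draw all other values of the free parts independently from $P$. Call the resulting law $\rho$. Expanding each factor $\mu_t^e$ as $\mu_t+(\mu_t^e-\mu_t)$ shows that the marginal of $\rho$ on $Z$ is
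$$\rho_Z=\mu_Z+\sum_{\emptyset\ne C\subseteq Z}\Delta_C\otimes\mu_{Z\setminus C}. \tag{4}$$
This is the Hoeffding decomposition of $\rho_Z$.

*Step 2: the corrections.* Put $K_t=\sqrt{\delta_t}>1$. Then $K_t(K_t+\kappa_t)/(K_t-1)=\delta_t$. For each nonempty $C$, Lemma A.2 therefore gives
$$\Big|\int\Phi\,d\Delta_C\Big|\le\delta_C\int|\Phi|\,d\mu_C\qquad(\Phi\in\mathcal V_C).$$

By the Hahn–Banach theorem, this functional extends to $L^1(\mu_C)$ with norm at most $\delta_C$. So there is a function $h_C$ with $|h_C|\le\delta_C$ and $h_C\mu_C\equiv\Delta_C$. Taking $\Phi=1$ shows that $h_C$ has mean zero. Hence $\nu_C=(1-h_C/\delta_C)\mu_C$ is a probability measure, and
$$\delta_C\nu_C\equiv\delta_C\mu_C-\Delta_C. \tag{5}$$

*Step 3: the SCM.* Draw a set $C$ containing each time $t$ independently with probability $1-p_t$. Given $C$, make the following choices independently:

- for $t\notin C$, put $F_t(x_t)=s_{t+1}$;
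- for $t\in C$, draw $F_t(x_t)$ from $P(\cdot\mid x_t)$ conditioned to differ from $s_{t+1}$;
- draw the free parts from $\rho$ if $C=\emptyset$, and from $\nu_C\otimes\mu_{\mathcal T\setminus C}$ otherwise.

We have $O=\{C=\emptyset\}$. On this event, running $\pi$ retraces the planted path. The counterfactual law is therefore $Q$.

*Step 4: compatibility.* Fix the pairs $x'_t$ and states $y_t$ in (2). Put
$$Z=\{t:x'_t\ne x_t\},\qquad D=\{t\notin Z:y_t\ne s_{t+1}\}.$$
The values $F_t(x_t)$ for $t\notin Z$ have the correct product law. They are conditionally independent of the free parts given $C\setminus Z$. It thus suffices to show that, given $C\setminus Z=D$, the law of the free parts on $Z$ is $\equiv\mu_Z$.

Suppose $D\neq\emptyset$. For every $C$ with $C\setminus Z=D$, passing to the marginal on $Z$ integrates out a time in $C$. This removes $\Delta_C$ from (5) and leaves $\mu_Z$.

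Suppose $D=\emptyset$. Each $C\subseteq Z$ has conditional probability $p_Z\delta_C$. By (4) and (5), the conditional law is
$$p_Z\Big[\rho_Z+\sum_{\emptyset\ne C\subseteq Z}\delta_C\,\nu_C\otimes\mu_{Z\setminus C}\Big]\equiv p_Z\sum_{C\subseteq Z}\delta_C\,\mu_Z=\mu_Z,$$
because $\sum_{C\subseteq Z}\delta_C=\prod_{t\in Z}(1+\delta_t)=1/p_Z$. ∎

### A.2 Proofs of the Corollaries

**Corollary 4.2.** Let $Q\in\mathrm{Sp}(1/p)$ and $\kappa=\delta-2\sqrt\delta$. Let $Q_0$ be the counterfactual path law when the free parts have law $\mu_{\mathcal T}$. Then $Q_0\in\mathrm{Sp}(1)$.

Put $\theta_t=(\kappa_t-1)/\delta_t$, which lies in $(0,1)$ because $\delta_t\ge6$. The law $Q'=\theta_{\mathcal T}Q+(1-\theta_{\mathcal T})Q_0$ satisfies
$$\frac{Q'(e_Z)}{P(e_Z)}\le1+\theta_{\mathcal T}\sum_{\emptyset\ne C\subseteq Z}\delta_C\le\prod_{t\in Z}(1+\theta_t\delta_t)=\kappa_Z.$$
So $Q'\in\mathcal Q$ by Theorem 4.1. Its distance from $Q$ is at most
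$$1-\theta_{\mathcal T}\le\sum_t\big(2\delta_t^{-1/2}+\delta_t^{-1}\big)\le3\sum_t\sqrt{p_t}.\qquad∎$$

**Corollary 4.3.** Give a free transition $e$ at time $t$ the weight $c(e)=P(e)/p_t$. A *cover* of a set of paths is a family of sets of free transitions such that each path contains a member of the family. Its *cost* is $\sum_B\prod_{e\in B}c(e)$, summed over members $B$. The outer inclusion and the union bound give
$$Q(\mathcal H)\le\text{the cost of any cover of }\mathcal H\qquad(Q\in\mathcal Q,\ \mathcal H\subseteq\Sigma). \tag{6}$$

We show by induction that the paths in state $s$ at time $t$ have a cover of cost at most $m_t(s)$ that uses only earlier times. For $t=0$, take $\{\emptyset\}$ if $s=s_0$, and the empty family otherwise.

For state $y$ at time $t+1$, treat the cover for each state $s$ as follows:

- discard it if $c_t(s,y)=0$;
- keep it if $c_t(s,y)=1$;
- otherwise add the transition from $s$ to $y$ to each member.

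The union of these families is a cover of cost at most $\sum_sm_t(s)c_t(s,y)$. The cover $\{\emptyset\}$ has cost $1$, and we take the cheaper of the two. ∎

**Corollary 4.4.** Write $D_Z(\nu)$ for the left side of the constraint and $h(Z)$ for the right side. The function $D_Z$ is continuous and convex. All transitions of the joint policy are free.

Let $N$ be the number of single-agent paths. The *type* of a joint path is the empirical law $\nu$ of its $n$ components. We use two standard counts [2], where $H$ denotes entropy. There are at most $(n+1)^N$ types. The number of restrictions to $Z$ of paths of type $\nu$ lies between $(n+1)^{-N}e^{nH(\nu_Z)}$ and $e^{nH(\nu_Z)}$. Each such restriction has nominal probability $e^{-n(H(\nu_Z)+D_Z(\nu))}$.

By the outer inclusion, every $Q\in\mathcal Q$ gives type $\nu$ probability at most $e^{-nD_Z(\nu)}/p_Z$. For any $\eta>0$, the types violating some constraint by more than $\eta$ therefore have total probability tending to zero, uniformly in $Q$. Letting $\eta\to0$ and using compactness bounds $\limsup V^+$ by the stated maximum.

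Conversely, suppose $D_Z(\nu)<h(Z)$ for all nonempty $Z$. Choose types $\nu^{(n)}\to\nu$, and let $Q$ be uniform on the joint paths of type $\nu^{(n)}$. By symmetry its restriction to $Z$ is uniform, so
$$Q(e_Z)\le(n+1)^Ne^{nD_Z(\nu^{(n)})}P(e_Z).$$
Since $\frac1n\log(\delta_t-2\sqrt{\delta_t})\to h_t$, the inner inclusion gives $Q\in\mathcal Q$ for large $n$. Hence $\liminf V^+\ge\mathbb E_\nu[g]$.

Finally, such $\nu$ are dense in the feasible set. Indeed, the policy's nominal path law $\nu^0$ satisfies $\nu^0(e_Z)\le P(e_Z)$, so $D_Z(\nu^0)\le0$. Mixing any feasible law with $\nu^0$ makes all constraints with $Z\ne\emptyset$ strict. ∎

### A.3 Proof of Theorem 5.1

**Lower bound.** Let $K_t=\lfloor1/p_t\rfloor$, and denote the drawn successors by $Y_{t,x,j}$ for $j\in\mathbb Z_{K_t}$. Choose a best available path as a function of $Y$. Let $j_t$ index a draw that supplies its transition at time $t$, with $j_t=0$ if that transition is the observed one.

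Independently of $Y$ and across times, draw pairs $(J_t,Y'_t)$ with $J_t$ uniform on $\mathbb Z_{K_t}$ and $Y'_t\sim P(\cdot\mid x_t)$. Couple them so that $Y'_t=s_{t+1}$ implies $J_t=0$, which is possible because $p_t\le1/K_t$. Define
$$F_t(x_t)=Y'_t,\qquad F_t(x)=Y_{t,x,\,j_t+J_t}\quad(x\ne x_t).$$

For any $Z$, the variables $(j_t+J_t)_{t\in Z}$ and $(Y'_t)_{t\notin Z}$ are mutually independent and jointly independent of $Y$. This gives (2). On $O$, all $J_t$ vanish, so $\pi$ follows the chosen path. Since $O$ is independent of $Y$, the counterfactual value is $\Lambda(K)$.

**Upper bound.** Draw a Poisson number of successors, with mean $L/p_t$, at each $(t,x)$ with $x\ne x_t$. Each free transition $e$ is then present independently with probability $1-e^{-Lc(e)}$. Let $M$ be the best available return, or $0$ if no path is available.

Let $Q\in\mathcal Q$ and $u\in[0,1]$. Apply (6) and Lemma A.3 to the sets of free transitions of the paths with $G>u$. This gives $Q(G>u)\le\Pr(M>u)+\varepsilon$. Integrating over $u$ yields $V^+\le\mathbb E[M]+\varepsilon$.

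It remains to replace the Poisson counts by fixed ones. Fix all draws except those at one $(t,x)$. A path uses only one transition at time $t$, so with $N$ draws $Y_1,\dots,Y_N$ there,
$$M=\max\{b,\gamma(Y_1),\dots,\gamma(Y_N)\}$$
for some $b\in[0,1]$ and $\gamma:\mathcal S\to[0,1]$. Its expectation is
$$b+\int_b^1\big(1-\Pr(\gamma(Y_1)\le u)^N\big)\,du,$$
which is nondecreasing and concave in $N$. By Jensen's inequality, replacing the count by $\lceil L/p_t\rceil$ cannot decrease $\mathbb E[M]$. We do this for each $(t,x)$ in turn. ∎

### A.4 Proof of Theorem 5.2

Minimum set cover is NP-hard to approximate within any constant factor [3]. Take an instance with elements $\mathbb Z_n$, $n\ge2$, and $m$ sets that together cover them.

Our MDP has a start state $s_0$, a state for each element and each set, an absorbing safe state, and absorbing failure states $f,f'$.

- At $s_0$, action $a$ leads to $f$ with probability $1/n$ and to $f'$ otherwise. Every other action leads to a uniform element.
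- At an element, the actions lead deterministically to the sets containing it, with repetitions if needed.
- At a set, every action leads to $f$ with probability $1/m$ and to the safe state otherwise.

The observed path plays $a$ and reaches $f$, so $(p_0,p_1,p_2)=(1/n,1,1)$. A policy that starts with $a$ fails with certainty. Any other deterministic policy assigns a set to each element, and the assigned sets form a cover $\mathcal C$. By Corollary 4.3, its failure probability is at most $|\mathcal C|/m$.

This bound is attained. Let $I$ be a uniformly chosen set, and let $I$ be the only set that leads to $f$ at time $2$. Let $i(I)$ be an element assigned to $I$ if there is one, and $0$ otherwise. Let $J\in\mathbb Z_n$ be uniform and independent of $I$.

At time $0$ in $s_0$, let $a$ lead to $f$ exactly when $J=0$, and let the other actions lead to $i(I)+J$. Draw all remaining values independently. Each of $J$ and $i(I)+J$ is uniform and independent of $I$, so (2) holds. Given $O=\{J=0\}$, the policy fails exactly when $I\in\mathcal C$.

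The optimal worst-case failure probability is therefore the minimum cover size divided by $m$. ∎

### A.5 Lemmas

The first lemma is a relative of Lévy's maximal inequality.

**Lemma A.1.** *Let $F\sim\mu_t$, and let $\Psi(F)=\sum_{x\ne x_t}\psi_x(F(x))$ take values in a normed space. For a free transition $e=(t,x,y)$, put*
$$d_e=\int\Psi\,d(\mu_t^e-\mu_t)=\psi_x(y)-\mathbb E\,\psi_x(F(x)).$$
*Let $K>1$, and let $W$ be a random set of such transitions with $\Pr(e\in W)\le KP(e)$. Then, with $\max\emptyset=0$,*
$$\mathbb E\max_{e\in W}\|d_e\|\le\frac{K^2}{K-1}\,\mathbb E\|\Psi\|.$$

*Proof.* Break ties in a fixed way, and let $q(e)$ be the probability that $e$ attains the maximum. The left side equals $\sum_eq(e)\|d_e\|$. Moreover, $q(e)\le KP(e)$ and $\sum_eq(e)\le1$.

Given $F$, mark each pair $x$ independently with probability $q(e)/(KP(e))$, where $e=(t,x,F(x))$. Let $\beta_x$ be the unconditional probability that $x$ is marked, so that $\sum_x\beta_x\le1/K$. Let $N_x$ be the event that no pair other than $x$ is marked. By the union bound,
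$$\Pr(N_x)\ge1-1/K+\beta_x\ge(1-1/K)(1+\beta_x). \tag{7}$$

Let $M_x$ be the event that $x$ is the only marked pair. The event $N_x$ involves only the other pairs, which are independent of $F(x)$ and its mark. Hence, for $e=(t,x,y)$,
$$\frac{q(e)}K\Pr(N_x)\,d_e=\mathbb E\big[\Psi\,\mathbf 1_{M_x}\mathbf 1\{F(x)=y\}\big]-\frac{q(e)}K\,\mathbb E\big[\Psi\,\mathbf 1_{N_x}\big].$$

Take norms, sum over $y$, divide by $1+\beta_x$, and sum over $x$. Using (7), we obtain
$$\frac{K-1}{K^2}\sum_eq(e)\|d_e\|\le\mathbb E\Big[\|\Psi\|\sum_x\frac{\mathbf 1_{M_x}+\beta_x\mathbf 1_{N_x}}{1+\beta_x}\Big].$$
The inner sum is at most $1/K$ if no pair is marked, equals $1$ if exactly one is marked, and equals $0$ otherwise. ∎

**Lemma A.2.** *Let $Q\in\mathrm{Sp}(\kappa)$ with $\kappa\ge0$, let $C\ne\emptyset$, and let $K_t>1$ be real numbers. For every $\Phi\in\mathcal V_C$,*
$$\Big|\int\Phi\,d\Delta_C\Big|\le\prod_{t\in C}\frac{K_t(K_t+\kappa_t)}{K_t-1}\int|\Phi|\,d\mu_C.$$

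*Proof.* In this proof, $e$ and $e'$ denote tuples of free transitions indexed by $C$. Put
$$a_\Phi(e)=\int\Phi\,d\bigotimes_{t\in C}\big(\mu_t^{e_t}-\mu_t\big),$$
so that $\int\Phi\,d\Delta_C=\sum_eQ(e)a_\Phi(e)$.

Let $W_t$ contain each free transition $e_t$ with probability $r(e_t)=\min\{1,K_tP(e_t)\}$, with all choices independent. Put $W=\prod_{t\in C}W_t$. The lemma follows from two estimates:
$$\sum_eQ(e)|a_\Phi(e)|\le\prod_{t\in C}\Big(1+\frac{\kappa_t}{K_t}\Big)\,\mathbb E\max_{e\in W}|a_\Phi(e)|, \tag{8}$$
$$\mathbb E\max_{e\in W}|a_\Phi(e)|\le\prod_{t\in C}\frac{K_t^2}{K_t-1}\int|\Phi|\,d\mu_C. \tag{9}$$

*Proof of (8).* This is the usual second moment calculation for spread measures. For a set $\mathcal B$ of tuples, put
$$Y=\sum_{e\in\mathcal B}\frac{Q(e)\,\mathbf 1\{e\in W\}}{\prod_tr(e_t)}.$$
Then $\mathbb E Y=\sum_{e\in\mathcal B}Q(e)$. Using $1/r(e_t)\le1+1/(K_tP(e_t))$ and then (3), we get
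$$\mathbb EY^2=\sum_{e,e'\in\mathcal B}\frac{Q(e)Q(e')}{\prod_{t:\,e_t=e'_t}r(e_t)}\le\sum_{e\in\mathcal B}Q(e)\sum_{B\subseteq C}\frac{Q(e_B)}{K_BP(e_B)}\le\mathbb EY\prod_{t\in C}\Big(1+\frac{\kappa_t}{K_t}\Big).$$

By Cauchy–Schwarz, $(\mathbb EY)^2\le\Pr(Y>0)\,\mathbb EY^2$. Therefore
$$\sum_{e\in\mathcal B}Q(e)\le\prod_{t\in C}\Big(1+\frac{\kappa_t}{K_t}\Big)\Pr(W\cap\mathcal B\ne\emptyset).$$
Apply this to $\mathcal B=\{e:|a_\Phi(e)|>u\}$ and integrate over $u\ge0$.

*Proof of (9).* We use induction on $|C|$. For $C=\emptyset$, the function $\Phi$ is a constant and (9) is an equality.

Otherwise, choose $t\in C$ and fix $W'=\prod_{u\in C\setminus\{t\}}W_u$. For each $F_t$, the function $\Phi(F_t,\cdot)$ lies in $\mathcal V_{C\setminus\{t\}}$. Consider the vector
$$\Psi(F_t)=\big(a_{\Phi(F_t,\cdot)}(e'')\big)_{e''\in W'}$$
with the maximum norm. Since $\Phi\in\mathcal V_C$, this vector is a sum of functions of single values $F_t(x)$. Lemma A.1 gives
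$$\mathbb E_{W_t}\max_{e\in W}|a_\Phi(e)|\le\frac{K_t^2}{K_t-1}\,\mathbb E_{F_t}\max_{e''\in W'}\big|a_{\Phi(F_t,\cdot)}(e'')\big|.$$
Average over $W'$, exchange the expectations, and apply the induction hypothesis for each fixed $F_t$. ∎

The last lemma is a weighted form of the Park–Pham theorem [15]. We include their minimal-fragment argument to obtain the version we need.

**Lemma A.3.** *Let $\mathcal H$ be a family of subsets, each of size at most $T$, of a finite set with weights $c(e)>0$. Let $w$ be the least cost of a family that contains a subset of each member of $\mathcal H$, with cost defined as in A.2. Let $W$ contain each $e$ independently with probability $1-e^{-Lc(e)}$, where $\varepsilon$ and $L$ are as in Theorem 5.1. Then $W$ contains a member of $\mathcal H$ with probability at least $w-\varepsilon$.*

*Proof.* Put $\ell=\lceil\log_2(T+1)\rceil$ and $L_j=5\varepsilon^{-2^{1-j}}$ for $1\le j\le\ell$. Since $u^\alpha\le1+\alpha u$ for $u\ge0$ and $\alpha\in[0,1]$, we have $\sum_jL_j\le L$.

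Let $W_j$ contain each $e$ with probability $L_jc(e)/(1+L_jc(e))$, with all choices independent. Their union misses $e$ with probability at least $e^{-Lc(e)}$, so it suffices to prove the claim for this union.

Start with $\mathcal H_\ell=\mathcal H$. For $j=\ell,\dots,1$, call the inclusion-minimal sets in $\{B\setminus W_j:B\in\mathcal H_j\}$ the *fragments*. Let $\mathcal U_j$ consist of the fragments of size at least $2^{j-1}$, and let $\mathcal H_{j-1}$ consist of the others. Members of $\mathcal H_j$ then have size at most $2^j-1$.

Condition on $\mathcal H_j$. For every set $z$ that contains a member of $\mathcal H_j$, fix one such member $B_z$. Suppose $D$ is a fragment when $W_j=v$, and put $z=v\cup D$. Then $B_z\setminus v\subseteq D$, and minimality forces equality. So $D\subseteq B_z$. Also,
$$\Pr(W_j=v)\prod_{e\in D}c(e)=L_j^{-|D|}\Pr(W_j=z).$$

The pair $(z,D)$ determines $v$, and $B_z$ has at most $2^{2^j-2}$ subsets of size at least $2^{j-1}$. Hence
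$$\mathbb E\,\mathrm{cost}(\mathcal U_j)\le2^{2^j-2}L_j^{-2^{j-1}}=\frac\varepsilon4\Big(\frac45\Big)^{2^{j-1}},$$
and these bounds sum to at most $\varepsilon$.

At the end there are two possibilities. If $\mathcal H_0=\{\emptyset\}$, then $\bigcup_jW_j$ contains a member of $\mathcal H$. If $\mathcal H_0$ is empty, then $\bigcup_j\mathcal U_j$ contains a subset of every member of $\mathcal H$. Since $w\le1$, in both cases
$$w\le\mathbf 1\Big\{\bigcup_jW_j\text{ contains a member of }\mathcal H\Big\}+\sum_j\mathrm{cost}(\mathcal U_j).$$
Taking expectations completes the proof. ∎
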